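\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={16cm,22cm}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pR}{\mathbb{R}}
\newcommand{\pQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cLS}{\overline{\mathrm{LS}}}
\DeclareMathOperator{\LS}{LS}
\DeclareMathOperator{\Rig}{Rig}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\td}{td}

\title{Border rigidity and the persistent ill-posedness of\\ Robust PCA and matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Principal Component Analysis (Cand\`es et al., 2011) fits data by the sum of a matrix of rank $r$ and a matrix with $s$ nonzero entries. The set of such $n\times n$ sums need not be closed, so a best fit need not exist (Tanner, Thompson and Vary, 2019). The families used to prove this have rank at most $2r$, and doubling the rank removes the difficulty for them. We show that in general no constant factor does so. Whenever $n/r$, $s/r$ and $n^2/s$ are all large, there are limit points that remain outside the set after both the rank and the sparsity are multiplied by any prescribed constants, and each of the three conditions is necessary. We also determine how much larger the parameters must be. For fixed $r$ and $k\ge2$, the sparsity needed to represent every limit point at rank $kr$ has order $\min\{s^{k/(k-1)},(n^2s^k)^{1/(k+1)}\}$. The sparsity needed at rank $r$ is found up to an absolute constant for all $n$, $r$ and $s$. If instead the sparsity is left unchanged, rank one must be raised to order exactly $s^{1/4}$.
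\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) replaces a data matrix by a nearest matrix of given rank, which always exists because a rank constraint defines a closed set. Its extensions to corrupted entries (Robust PCA) and to missing entries (matrix completion) lose this property. Tanner, Thompson and Vary \cite{TTV} showed that for many ranks and sparsities the feasible set is not closed, and that standard algorithms can then diverge. A natural response is to overestimate the rank and the sparsity, in the hope that the missing limit points become feasible. In this paper we measure how large the overestimate has to be, see Theorem~\ref{thm:intro}. No constant factor suffices, so a single matrix can make Robust PCA ill-posed over an arbitrarily wide range of ranks and sparsities, see Section~\ref{sec:div}. The corresponding question for tensors is how far rank can exceed border rank \cite{dSL}.

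\subsection{Prior work}
Let $\|S\|_0$ be the number of nonzero entries of $S$, and let
\begin{equation*}
\LS_n(r,s)=\{L+S\in\pR^{n\times n}:\ \rank(L)\le r,\ \|S\|_0\le s\}.
\end{equation*}
We write $\cLS_n(r,s)$ for the Euclidean closure, and drop the subscript for matrices of unspecified, possibly rectangular, size. Robust PCA for a matrix $M$ is the problem
\begin{equation}\label{eq:rpca}
\min_X\|X-M\|_F\quad\text{s.t.}\quad X\in\LS_n(r,s).
\end{equation}
Matrix completion, with $P_\Omega$ the restriction to the observed positions $\Omega$ and $|\Omega^c|=s$, is the problem
\begin{equation}\label{eq:mc}
\min_L\|P_\Omega(L-M)\|_F\quad\text{s.t.}\quad\rank(L)\le r.
\end{equation}
Recovery guarantees for Robust PCA \cite{CLMW,CSPW} assume that the low-rank component is incoherent with the canonical basis. Tanner and Vary \cite{TV} proved that a sufficiently strong incoherence constraint also makes the feasible set closed.

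Without that constraint, Kumar, Lokam, Patankar and Sarma \cite{KLPS} showed that $\LS_n(1,1)$, $n\ge3$, and $\LS_3(1,3)$ are not closed. The main theorem of \cite{TTV} states that $\LS_n(r,s)$ is not closed for $r,s\ge1$ if
\begin{equation}\label{eq:ttv}
n\ge(r+1)(s+2),\qquad\text{or}\qquad n\ge(r+2)^{3/2}s^{1/2}\ \text{ and }\ s=p^2r,\ p\in\mathbb N.
\end{equation}
Every limit matrix in its proof has rank at most $2r$, and so lies in $\LS_n(2r,0)$. The same paper conjectures the exact range of parameters for which closedness fails. Our subject is a different one, namely the size of the failure.

\subsection{Main contribution}
Define
\begin{equation*}
\Delta_n(r,s;R)=\min\{s':\ \cLS_n(r,s)\subseteq\LS_n(R,s')\},
\end{equation*}
the sparsity needed to represent every limit point when rank $R$ is allowed. In this notation the theorem of \cite{TTV} says that $\Delta_n(r,s;r)>s$ under \eqref{eq:ttv}.

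\begin{theorem}[How far $\LS_n(r,s)$ is from being closed]\label{thm:intro}
Let $n,r,s,k,g$ be positive integers.
\begin{enumerate}
\item[(a)] $\cLS_n(r,s)\not\subseteq\LS_n(kr,gs)$ provided
\begin{equation}\label{eq:Q}
Q:=\min\Big\{\frac nr,\ \frac sr,\ \frac{n^2}{s}\Big\}\ge(51g)^{2k}.
\end{equation}
\item[(b)] Let $kr\le R<(k+1)r$, $\theta=k+1-R/r$, and
\begin{equation}\label{eq:K}
K=\min\Big\{\Big(\frac sr\Big)^{1/(k-1)},\ \Big(\frac{n^2}{rs}\Big)^{1/(k+1)}\Big\},
\end{equation}
where the first term is omitted if $k=1$. Then $\Delta_n(r,s;R)\le3rsK$. If $K\ge8r$ and $s\ge2r$, then also
\begin{equation*}
\Delta_n(r,s;R)\ge\frac{\theta^2}{48k(k+1)}\,rsK.
\end{equation*}
\item[(c)] If $r<n$ and $\nu=\min\{s,\sqrt{rs},n-r\}$, then
\begin{equation*}
\tfrac1{24}\,\nu(n-r)\le\Delta_n(r,s;r)\le3\,\nu(n-r).
\end{equation*}
\item[(d)] If $r\le s\le n^2/(25r)$ and $R\le r^{3/4}s^{1/4}/22$, then $\cLS_n(r,s)\not\subseteq\LS_n(R,s)$. Conversely, $\cLS_n(1,s)\subseteq\LS_n(4\lceil s^{1/4}\rceil,s)$ for all $n$ and $s$.
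\end{enumerate}
\end{theorem}
\begin{proof}
The four parts are Theorems \ref{thm:a}, \ref{thm:b}, \ref{thm:c} and \ref{thm:d}.
\end{proof}

All three ratios in \eqref{eq:Q} are needed. Suppose $Q\le C$ for an integer $C$. Then $\cLS_n(r,s)\subseteq\LS_n((C+1)r,Cs)$: the larger set is the whole space if $n\le Cr$ or $n^2\le Cs$, and otherwise every limit point has rank at most $r+s\le(C+1)r$. Hence, for any family of triples $(n,r,s)$, \emph{multiplying the rank and the sparsity by a constant captures the closure if and only if $Q$ is bounded on the family}.

For fixed ranks, part (b) gives the exact order of growth, see Corollary~\ref{cor:fixed}. If $s$ has order $n^l$ with $0<l<2$, and $k=\lfloor R/r\rfloor\ge2$, then $\Delta_n(r,s;R)$ has order $n^{l'}$, where
\begin{equation*}
l'=\min\Big\{\frac{kl}{k-1},\ \frac{kl+2}{k+1}\Big\}>l.
\end{equation*}
For fixed $r$, the least $k$ with $\cLS_n(r,s)\subseteq\LS_n(kr,6rs)$ has order $\log Q$ as $Q\to\infty$. The lower bound is (a), and the upper bound follows from (b) because $\min\{s/r,n^2/(rs)\}\le Q$. The proof of (c) also recovers the whole range \eqref{eq:ttv}, see Remark~\ref{rem:ttv}.

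\subsubsection{Simple example that survives doubling the rank}\label{sec:example}
Let $\one_{a,b}$ be the $a\times b$ matrix of ones. For $q\ge3$ and $n=q^2+q+1$, take
\begin{equation}\label{eq:example}
M=\begin{pmatrix}\one_{1,q^2}&0&0\\0&\one_{q,q}&0\\0&0&\one_{q^2,1}\end{pmatrix},\qquad
L(\epsilon)=\begin{pmatrix}
\one_{1,q^2}&\epsilon^{-1}\one_{1,q}&\epsilon^{-2}\\
\epsilon\one_{q,q^2}&\one_{q,q}&\epsilon^{-1}\one_{q,1}\\
\epsilon^2\one_{q^2,q^2}&\epsilon\one_{q^2,q}&\one_{q^2,1}\end{pmatrix}.
\end{equation}
The matrix $L(\epsilon)$ has rank one. As $\epsilon\to0$ only $2q+1$ of its entries diverge, and the others tend to those of $M$. Thus $M\in\cLS_n(1,2q+1)$.

Now change fewer than $q^2$ entries of $M$, and pick one row and one column of each diagonal block at random. Every block on or below the diagonal has at least $q^2$ entries, so the expected number of changed entries picked from these blocks is less than one. Some choice therefore yields a unit upper triangular $3\times3$ submatrix, and $M\notin\LS_n(2,q^2-1)$. The unequal shapes of the blocks are essential: they make the diverging blocks much smaller than the blocks that certify the rank.

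\subsection{Connection with matrix rigidity}
Valiant's rigidity function \cite{Valiant} is
\begin{equation*}
\Rig(M,R)=\min\{\|S\|_0:\ \rank(M-S)\le R\},
\end{equation*}
and it satisfies $\Rig(M,R)\le(n-R)^2$ for $R\le n$. The quantity $\Delta_n(r,s;R)$ is the maximum of $\Rig(M,R)$ over $\cLS_n(r,s)$. Gesmundo, Hauenstein, Ikenmeyer and Landsberg \cite{GHIL}, working over $\mathbb C$, call the least $s$ with $M\in\cLS_n(r,s)$ the \emph{border rigidity} of $M$. It is the quantity that polynomial equations can bound from below. Theorem~\ref{thm:intro}(a) says that over $\pR$ rigidity and border rigidity are inequivalent even with constant factor losses in both parameters. The family in \cite{KLPS} already gives the lower bound in (c) when $r=s=1$.

Our lower bounds use two standard tools, parameter counting for generic matrices \cite{Valiant} and the selection of a submatrix that avoids most changes \cite{SSS}. Babai and Kivva \cite{BK} combined tools of this kind to compare rigidity over different fields. Section~\ref{sec:main} proves Theorem~\ref{thm:intro}, and Section~\ref{sec:div} draws the consequences for \eqref{eq:rpca} and \eqref{eq:mc}.

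\section{Main result}\label{sec:main}
We generalize \eqref{eq:example} to $\ell$ diagonal blocks of rank at most $r$. Fix integers $\ell,p,q\ge1$ and $m\ge r$, and set
\begin{equation*}
a_i=pq^{i-1},\qquad b_j=pq^{\ell-j},\qquad T=p^2q^{\ell-1},\qquad\text{so that}\quad a_ib_j=Tq^{i-j}.
\end{equation*}
Given $U_1,\dots,U_\ell\in\pR^{m\times r}$ and $V_1,\dots,V_\ell\in\pR^{r\times r}$, define
\begin{equation}\label{eq:general}
M=\diag\big(U_1V_1\otimes\one_{a_1,b_1},\dots,U_\ell V_\ell\otimes\one_{a_\ell,b_\ell}\big),\qquad
\hat M=\diag(U_1V_1,\dots,U_\ell V_\ell).
\end{equation}
Thus $M$ arises from $\hat M$ by taking $a_i$ copies of each row in block row $i$ and $b_j$ copies of each column in block column $j$.

\begin{lemma}[General form of $M$]\label{lem:general}
Let $M$ and $\hat M$ be as in \eqref{eq:general}.
\begin{enumerate}
\item[(i)] $M\in\cLS(r,s)$ whenever $s\ge T\sum_{i<j}q^{i-j}\|U_iV_j\|_0$.
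\item[(ii)] For every $R$ there is a matrix $E$ with blocks $E_{ij}\in\pR^{m\times r}$ such that
\begin{equation*}
\rank(\hat M-E)\le R\qquad\text{and}\qquad\Rig(M,R)\ge T\sum_{i,j}q^{i-j}\|E_{ij}\|_0.
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L(\epsilon)$ be the product of the block column $(\epsilon^iU_i\otimes\one_{a_i,1})_i$ and the block row $(\epsilon^{-j}V_j\otimes\one_{1,b_j})_j$. Its rank is at most $r$, and its $(i,j)$ block is $\epsilon^{i-j}U_iV_j\otimes\one_{a_i,b_j}$. Cancelling the blocks with $i<j$ by a sparse matrix and letting $\epsilon\to0$ proves (i).

For (ii), let $S$ attain $\Rig(M,R)$. Choose one copy of each row and each column of $\hat M$, uniformly and independently. The resulting submatrix of $M-S$ has the form $\hat M-E$ and has rank at most $R$. An entry in block $(i,j)$ is kept with probability $1/(a_ib_j)$. So $\sum_{i,j}a_ib_j\|E_{ij}\|_0$ has expectation $\|S\|_0$, and some choice does not exceed this value.
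\end{proof}

\begin{remark}[Matrix size]\label{rem:size}
Appending zero rows and columns preserves both rigidity and membership of $\cLS(r,s)$. For $q\ge2$ we may therefore regard $M$ as an $n\times n$ matrix whenever $n\ge2mpq^{\ell-1}$.
\end{remark}

Write $X[I,J]$ for a submatrix, with a colon standing for all indices. Let $\pQ(X,Y,\dots)$ be the field generated by the entries of the listed matrices, and let $\td(X,Y,\dots)$ be its transcendence degree over $\pQ$. Real numbers are called \emph{generic} if they are algebraically independent over $\pQ$, as independent Gaussians are with probability one. We record the usual counting argument in the form that we need.

\begin{lemma}[Counting parameters]\label{lem:count}
\leavevmode
\begin{enumerate}
\item[(i)] If the columns of $Z$ lie in the column space of $X$, there is a set $I$ of $\rank(X)$ rows such that all entries of $Z$ lie in $\pQ(X,Z[I,:])$.
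\item[(ii)] If $\rank(Z)=\rho$, then $\pQ(Z)$ is generated by the entries in $\rho$ rows and $\rho$ columns of $Z$. In particular, $\td(Z)\le N^2-(N-\rho)^2$ if $Z$ is $N\times N$.
\item[(iii)] {\rm(Valiant \cite{Valiant})} If $G\in\pR^{N\times N}$ has generic entries, then $\rank(G-E)\ge N-\sqrt{\|E\|_0}$ for every $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I$ index a row basis of $X$, so that $X=PX[I,:]$ with $P$ over $\pQ(X)$. If $Z=XW$ then $Z=PZ[I,:]$, which gives (i). Taking for $X$ a column basis of $Z$ gives (ii). Part (iii) follows from (ii) and $N^2\le\td(G-E)+\|E\|_0$.
\end{proof}

For part (a) we use tall blocks of adjustable density. Let $m$ be a multiple of $r$ and let $1\le d\le r$. Let $U\in\pR^{m\times r}$ have generic entries at the positions $(x,y)$ with $(x-y)\bmod r\in\{0,\dots,d-1\}$, and zeros elsewhere. Each row of $U$ has $d$ nonzero entries and each column has $md/r$. Take
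\begin{equation}\label{eq:tall}
U_i=U,\qquad V_i=I_r,\qquad i=1,\dots,\ell.
\end{equation}
The columns of a tall generic matrix cannot be spanned by a few much sparser vectors; compare the notion of outer dimension in \cite{DGW}. This prevents sparse changes below the diagonal from merging the ranks of different blocks.

\begin{lemma}\label{lem:tall}
For $M$ given by \eqref{eq:general} and \eqref{eq:tall},
\begin{equation*}
\Rig(M,R)\ge Tmd\Big(\ell-\frac Rr-\frac{\ell R}{m}\Big).
\end{equation*}
\end{lemma}
\begin{proof}
Take $E$ from Lemma~\ref{lem:general}(ii), and put $L=\hat M-E$ and $e_i=\sum_{j\le i}\|E_{ij}\|_0$. Then $\Rig(M,R)\ge T\sum_ie_i$. Let $t_i$ be the increase in rank when block column $i$ of $L$ is appended to the preceding block columns, so that $\sum_it_i\le R$.

Fix $i$. Choose a set $J$ of $t_i$ columns of block column $i$ which, together with the preceding block columns, span all of block column $i$. Restricting to block row $i$ shows that the columns of $U-E_{ii}$ lie in the column space of
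\begin{equation*}
X=\big(-E_{i1}\ \ \cdots\ \ -E_{i,i-1}\ \ \ (U-E_{ii})[:,J]\big).
\end{equation*}
As $X$ is a submatrix of $L$, its rank is at most $R$. By Lemma~\ref{lem:count}(i) there is a set $I$ of at most $R$ rows such that every entry of $U$ lies in
\begin{equation*}
\pQ\big(E_{i1},\dots,E_{ii},\,U[:,J],\,U[I,:]\big).
\end{equation*}
Counting nonzero generators gives $md=\td(U)\le e_i+t_i\,md/r+Rd$. Summing over $i$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:a}
If $\min\{n/r,s/r,n^2/s\}\ge(51g)^{2k}$, then $\cLS_n(r,s)\not\subseteq\LS_n(kr,gs)$.
\end{theorem}
\begin{proof}
Set $\ell=2k$, $m=2\ell r$ and $q=16g+1$. Since $3q\le51g$, the three ratios are at least $(3q)^\ell$. Since $\ell\ge2$, each of $8$, $4\ell$ and $2\ell^2$ is at most $3^\ell$. In particular
\begin{equation*}
\sigma:=\frac{\ell mq^{\ell-1}}{q-1}\le(3q)^\ell r\le s.
\end{equation*}
If $s/\sigma\le r$, take $d=\lfloor s/\sigma\rfloor$ and $p=1$. Otherwise take $d=r$ and $p=\lfloor\sqrt{s/(\sigma r)}\rfloor$. In both cases
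\begin{equation*}
s/4<\sigma dp^2\le s.
\end{equation*}
Let $M$ be given by \eqref{eq:general} and \eqref{eq:tall}. We have $Tmd\sum_{i<j}q^{i-j}\le Tmd\,\ell/(q-1)=\sigma dp^2\le s$, so $M\in\cLS(r,s)$ by Lemma~\ref{lem:general}(i). Lemma~\ref{lem:tall} with $R=kr$ gives
\begin{equation*}
\Rig(M,kr)\ge\frac{Tmd\,\ell}{4}=\frac{q-1}{4}\,\sigma dp^2>gs.
\end{equation*}
It remains to check the size condition of Remark~\ref{rem:size}. If $p=1$, then $2mpq^{\ell-1}=4\ell rq^{\ell-1}\le(3q)^\ell r\le n$. If $d=r$, then
\begin{equation*}
(2mpq^{\ell-1})^2=8(q-1)q^{\ell-1}\sigma dp^2\le(3q)^\ell s\le n^2.\qedhere
\end{equation*}
\end{proof}

\subsection{Sharp sparsity at larger rank}
To obtain the correct dependence on $r$, we make the largest diverging blocks sparse while keeping the diagonal blocks generic. Let $m=r$, let $G\in\pR^{r\times r}$ have generic entries, and take
\begin{equation}\label{eq:powers}
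\ell=k+1,\qquad U_i=G^{i+1},\qquad V_j=G^{-j}.
\end{equation}
Then $U_iV_i=G$, whereas $U_iV_{i+1}=I_r$. Lemma~\ref{lem:powers} bounds the rigidity of this matrix from below. Lemmas \ref{lem:limit} and \ref{lem:upper} give the matching bound for all limit points.

\begin{lemma}\label{lem:powers}
Let $M$ be given by \eqref{eq:general} and \eqref{eq:powers} with $q\ge2r$, and let $R=(k+1-\theta)r$ with $0<\theta\le1$. Then
\begin{equation*}
M\in\cLS(r,2krT/q)\qquad\text{and}\qquad\Rig(M,R)\ge\frac{\theta^2r^2T}{k+1}.
\end{equation*}
\end{lemma}
\begin{proof}
Separating the terms with $j=i+1$ gives
\begin{equation*}
\sum_{i<j}q^{i-j}\|U_iV_j\|_0\le\frac{kr}{q}+\frac{kr^2}{q(q-1)}\le\frac{2kr}{q},
\end{equation*}
so the first claim follows from Lemma~\ref{lem:general}(i).

Take $E$ from Lemma~\ref{lem:general}(ii), and put $x=\sum_i\|E_{ii}\|_0$ and $y=\sum_{i>j}\|E_{ij}\|_0$. Then $\Rig(M,R)\ge T(x+qy)$. The matrix $\hat M-E$ differs in $y$ entries from a block upper triangular matrix with diagonal blocks $G-E_{ii}$. By Lemma~\ref{lem:count}(iii) and the Cauchy--Schwarz inequality,
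\begin{equation*}
R\ge\sum_i\rank(G-E_{ii})-y\ge\ell r-\sqrt{\ell x}-y.
\end{equation*}
Thus $\sqrt{\ell x}\ge\theta r-y$. It follows that $\ell x\ge\theta^2r^2-2\theta ry$, by squaring if $y\le\theta r$ and trivially otherwise. Since $q\ge2\theta r/\ell$, we obtain $x+qy\ge\theta^2r^2/\ell$.
\end{proof}

Now let $M\in\cLS_n(r,s)$ be arbitrary. There are finitely many supports, so by passing to a subsequence we find a set $\Sigma$ of positions and matrices $L^t$ with
\begin{equation}\label{eq:limit}
|\Sigma|\le s,\qquad\rank(L^t)\le r,\qquad L^t_{xy}\to M_{xy}\ \text{ for all }(x,y)\notin\Sigma.
\end{equation}
Let $d_x$ be the number of positions of $\Sigma$ in row $x$, so that $\sum_xd_x\le s$. The next lemma confines the divergence by means of the maximal volume principle \cite{GT}.

\begin{lemma}[Structure of limit points]\label{lem:limit}
Assume \eqref{eq:limit}. For every nonempty set $I$ of rows there is a set $J$ of columns with
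\begin{equation*}
|J|\le\min\Big\{s,\ r\max_{x\in I}d_x\Big\}
\end{equation*}
such that $M[I,J^c]$ agrees outside $\Sigma$ with a matrix of rank at most $r$. In particular, a submatrix with this property can be obtained by deleting at most $\sqrt{rs}$ rows and at most $\sqrt{rs}$ columns of $M$.
\end{lemma}
\begin{proof}
For each $t$, consider the minors of $L^t[I,:]$ whose order equals its rank, and let $B\subseteq I$ be the row set of one with largest modulus. If the rank is zero, let $B$ be empty. Then $|B|\le r$, and Cramer's rule gives $L^t[I,:]=P^tL^t[B,:]$ with all entries of $P^t$ in $[-1,1]$. Pass to a subsequence along which $B$ is constant and $P^t\to P$.

Let $J$ be the set of columns in which some row of $B$ meets $\Sigma$. It has the stated size, and $L^t[B,J^c]\to M[B,J^c]$. Hence $L^t[I,J^c]\to PM[B,J^c]$. This limit has rank at most $r$ and agrees with $M$ outside $\Sigma$. For the last statement take $I=\{x:d_x\le\sqrt{s/r}\}$.
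\end{proof}

\begin{lemma}\label{lem:upper}
Every $M\in\cLS_n(r,s)$ satisfies $\Rig(M,kr)\le3rsK$, with $K$ as in \eqref{eq:K}.
\end{lemma}
\begin{proof}
Given a class $I$ of rows, apply Lemma~\ref{lem:limit}, replace $M[I,J^c]$ by the matrix that it provides, and set $M[I,J]$ to zero. The class then has rank at most $r$. Outside $\Sigma$, each of its rows has been changed in at most $|J|$ entries, and we call this the cost of the row. We treat $k$ classes in this way. The changes inside $\Sigma$ number at most $s$ in total.

First let $k\ge2$ and $\kappa=(s/r)^{1/(k-1)}$. If $\kappa\le1$, then $\rank(M)\le r+s\le kr$ and no change is needed. Otherwise use the classes
\begin{equation*}
I_0=\{d_x=0\},\qquad I_j=\{\kappa^{j-1}\le d_x<\kappa^j\}\quad(1\le j\le k-2),\qquad I_{k-1}=\{d_x\ge\kappa^{k-2}\}.
\end{equation*}
Rows in $I_0$ cost nothing. A row $x\in I_j$ with $j\ge1$ costs at most $r\kappa^j\le r\kappa d_x$, where for $j=k-1$ we use $|J|\le s=r\kappa^{k-1}$. The total number of changes is at most $s+rs\kappa\le3rs\kappa$.

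Next let $k\ge1$ and $\kappa=(n^2/(rs))^{1/(k+1)}$. If $\kappa\le1$, then $rs\kappa=n^2\kappa^{-k}\ge n^2$ and the bound $3rs\kappa$ is trivial. Otherwise put $\tau_j=s\kappa^j/n$ and use the classes
\begin{equation*}
I_1=\{d_x\le\tau_1\},\qquad I_j=\{\tau_{j-1}<d_x\le\tau_j\}\quad(2\le j\le k).
\end{equation*}
The rows of $I_1$ together cost at most $nr\tau_1=rs\kappa$. A row $x\in I_j$ with $j\ge2$ costs at most $r\tau_j\le r\kappa d_x$. Each remaining row has $d_x>\tau_k$, and we set it to zero at cost at most $n=r\kappa\tau_k\le r\kappa d_x$. The total is at most $s+2rs\kappa\le3rs\kappa$.
\end{proof}

\begin{theorem}\label{thm:b}
Let $kr\le R<(k+1)r$ and $\theta=k+1-R/r$. Then $\Delta_n(r,s;R)\le3rsK$. If $K\ge8r$ and $s\ge2r$, then $\Delta_n(r,s;R)\ge\theta^2rsK/(48k(k+1))$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:upper}. For the lower bound use Lemma~\ref{lem:powers} with
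\begin{equation*}
q=\lfloor K/4\rfloor\ge\max\{2r,K/6\},\qquad p=\Big\lfloor\sqrt{s/(2krq^{k-1})}\Big\rfloor.
\end{equation*}
Here $p\ge1$. For $k=1$ this is the assumption $s\ge2r$, and for $k\ge2$ it follows from $2kq^{k-1}\le(4q)^{k-1}\le K^{k-1}\le s/r$. The choice of $p$ gives $s/4\le2krT/q\le s$. So $M\in\cLS(r,s)$ and $T\ge sK/(48kr)$, which yields the stated rigidity. The size condition holds because
\begin{equation*}
(2rpq^k)^2\le2rsq^{k+1}\le rsK^{k+1}\le n^2.\qedhere
\end{equation*}
\end{proof}

\begin{corollary}[Fixed ranks]\label{cor:fixed}
Let $1\le r\le R$, $k=\lfloor R/r\rfloor$ and $(R+1)^2\le s\le n^2$. Up to factors depending only on $R$,
\begin{equation*}
\Delta_n(r,s;R)\asymp\min\big\{s^{k/(k-1)},\ (n^2s^k)^{1/(k+1)}\big\},
\end{equation*}
where the first term is omitted if $k=1$.
\end{corollary}
\begin{proof}
The right side has the order of $rsK$. By Theorem~\ref{thm:b}, only the lower bound for $K<8r$ remains, and there $rsK\le8r^2s$. A generic square block of side $h=\lfloor\sqrt s\rfloor\ge R+1$, padded with zeros, lies in $\LS_n(r,s)$. By Lemma~\ref{lem:count}(iii) its rigidity at rank $R$ is at least $(h-R)^2\ge(h+1)^2/(R+2)^2\ge s/(R+2)^2$.
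\end{proof}

\subsection{Sharp sparsity at unchanged rank}
When $R=r$ we can treat all parameters, including ranks close to $n$. We use the form in \cite[Lemma~2.1]{TTV}, with a generic low-rank matrix in place of the lower right zero block. Put $c=n-r$, let $1\le u\le\min\{r,c/2\}$ and $N=n-u$, and define
\begin{equation}\label{eq:arrow}
M=\begin{pmatrix}0&A\\B&D\end{pmatrix},\qquad
L(\epsilon)=\begin{pmatrix}\epsilon^{-1}I_u&A\\B&D+\epsilon BA\end{pmatrix}.
\end{equation}
Here $D\in\pR^{N\times N}$ has rank $r-u$ and generic entries in its first $r-u$ rows and columns, so that $\td(D)=N^2-c^2$. The entries of $A,B^T\in\pR^{u\times N}$ are algebraically independent over $\pQ(D)$.

\begin{lemma}\label{lem:arrow}
The matrix $M$ in \eqref{eq:arrow} lies in $\cLS_n(r,u)$. With $v=\lceil u/2\rceil$, it satisfies
\begin{equation*}
\Rig(M,r)\ge v(c-v)\ge\tfrac38uc.
\end{equation*}
\end{lemma}
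\begin{proof}
The Schur complement of $\epsilon^{-1}I_u$ in $L(\epsilon)$ is $D$. So $L(\epsilon)$ has rank $r$, and $M\in\cLS_n(r,u)$.

Suppose $\rank(M-S)\le r$ and $e=\|S\|_0$. Let $A',B',D'$ be the blocks of $M-S$ in the positions of $A,B,D$, and define $\rho,\alpha,\beta$ by
\begin{equation*}
\rho=\rank(D'),\qquad\rho+\alpha=\rank\begin{pmatrix}A'\\D'\end{pmatrix},\qquad\rho+\beta=\rank\begin{pmatrix}B'&D'\end{pmatrix}.
\end{equation*}
The Frobenius rank inequality gives $\rho+\alpha+\beta\le r$. The hypotheses are invariant under transposition, so we may assume $\beta\le\alpha$, and then $\rho+2\beta\le r$. With $h=u-\beta\in[0,u]$ and $f=\max\{0,r-u-\rho\}$, this gives
\begin{equation}\label{eq:hf}
f\ge u-2h,\qquad N-\rho-\beta\ge c-h.
\end{equation}
Since $\pQ(S,D)=\pQ(S,D')$ and $\max\{c,N-\rho\}=c+f$, Lemma~\ref{lem:count}(ii) gives
\begin{equation*}
\td(S,D')\le e+\min\{\td(D),\td(D')\}\le e+N^2-(c+f)^2.
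\end{equation*}
Choose $\beta$ columns of $B'$ which together with $D'$ span all of $B'$. By Lemma~\ref{lem:count}(i), each of the other $h$ columns adds at most $\rho+\beta$ generators. Therefore, using \eqref{eq:hf},
\begin{align*}
N^2-c^2+uN=\td(D,B)&\le\td(S,D')+\beta N+h(\rho+\beta)\\
&\le e+N^2-(c+f)^2+uN-h(c-h).
\end{align*}
Hence $e\ge h(c-h)+2cf$. If $h\ge v$, then $e\ge v(c-v)$ because $x(c-x)$ increases on $[0,c/2]$. If $h<v$, then $f\ge2(v-h)-1\ge v-h$ by \eqref{eq:hf}, and $e\ge h(c-v)+(v-h)c\ge v(c-v)$. Finally, $v(c-v)\ge\frac u2(c-\frac u2)\ge\frac38uc$.
\end{proof}

As observed in \cite[Lemmas~2.4 and~2.5]{TTV}, repeating a matrix in a $p\times p$ array maps $\cLS(r,u)$ into $\cLS(r,p^2u)$. It also multiplies the rigidity by at least $p^2$, since every copy must be brought to rank at most $r$. Applying this to Lemma~\ref{lem:arrow} in size $m$ gives
\begin{equation}\label{eq:repeat}
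\Delta_n(r,s;r)\ge p^2v(m-r-v)\ge\tfrac38p^2u(m-r)
\end{equation}
whenever $pm\le n$, $p^2u\le s$ and $1\le u\le\min\{r,(m-r)/2\}$.

\begin{theorem}\label{thm:c}
Let $r,s\ge1$, $c=n-r\ge1$ and $\nu=\min\{s,\sqrt{rs},c\}$. Then $\nu c/24\le\Delta_n(r,s;r)\le3\nu c$.
\end{theorem}
\begin{proof}
We begin with the lower bound. If $c=1$, it is witnessed by $I_n\in\LS_n(n-1,1)$. If $c\ge2$ and $\nu\le6r$, use \eqref{eq:repeat} with $p=1$, $m=n$ and $u=\min\{r,s,\lfloor c/2\rfloor\}\ge\nu/6$, which gives at least $\nu c/16$. If $\nu>6r$, take
\begin{equation*}
u=r,\qquad p=\lfloor\nu/(3r)\rfloor\ge2,\qquad m=\lfloor n/p\rfloor\ge3r.
\end{equation*}
Then $p^2r\le s$, $pr\ge2\nu/9$, $pm\ge3n/4$ and $m-r\ge2m/3$. So \eqref{eq:repeat} gives at least $(pr)(pm)/4\ge\nu n/24$.

For the upper bound, we first note that a row of length $n'\le n$ can be appended to a matrix of rank at most $r$, keeping the rank at most $r$, after at most $c$ changes to that row. This is clear if $n'\le r$. Otherwise choose an $r$-dimensional space containing the row space, and $r$ coordinates onto which it projects bijectively. Changing the other $n'-r$ entries puts the new row in this space. The same holds for columns.

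Let $M$ satisfy \eqref{eq:limit}. If $\nu=c$, use $\Rig(M,r)\le c^2$. If $\nu=s$, the rows that miss $\Sigma$ have rank at most $r$, and appending the others costs at most $sc$. If $\nu=\sqrt{rs}$, the submatrix in the last statement of Lemma~\ref{lem:limit} has rank at most $r$ after at most $s$ changes. Appending the deleted rows and columns costs at most $2\nu c$, and $s=\nu^2/r\le\nu c$.
\end{proof}

\begin{remark}\label{rem:ttv}
The case $u=1$ of \eqref{eq:repeat} contains the main theorem of \cite{TTV}. Under the first condition in \eqref{eq:ttv}, take $p=1$ and $m=n$ to get $\Delta_n(r,s;r)\ge n-r-1>s$. Under the second, take $m=2r+2\le(r+2)^{3/2}r^{1/2}$ to get $\Delta_n(r,s;r)\ge p^2(r+1)>s$.
\end{remark}

\subsection{Rank needed at unchanged sparsity}
For fixed $r$, a logarithmic increase in rank captures the closure if the sparsity may grow by a constant factor. If the sparsity may not grow at all, the increase in rank must be polynomial.

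Let $r\le s\le n^2/(25r)$ and $p=\lfloor(s/r)^{1/4}\rfloor$. In \eqref{eq:general} take $m=r$, $U_i=V_i=I_r$, $\ell=p$ and $q=1$. This gives $I_{rp}\otimes\one_{p,p}$. Its diverging positions lie above its $rp$ blocks of ones and number $rp^2\binom p2\le s$. Append along the diagonal $r$ zero blocks of side $(p+1)^2\le4p^2$, which together have more than $s$ positions. The size is now at most $5rp^2\le n$, and we pad to size $n$.

Using the $r$ new blocks, extend the set of diverging positions to a set $\Sigma$ of exactly $s$ positions. Every row and column meets $\Sigma$ at most $4p^2$ times. Let $M_\Sigma$ be obtained by placing generic entries on $\Sigma$. The sparse component can absorb these entries, so $M_\Sigma\in\cLS_n(r,s)$.

\begin{lemma}\label{lem:same}
$\Rig(M_\Sigma,R)\ge s+p^2(rp-11R)$ for every $R\ge0$.
\end{lemma}
\begin{proof}
Let $L=M_\Sigma-S$ have rank at most $R$. By Lemma~\ref{lem:count}(ii), $\pQ(L)$ is generated by the entries in a union $\Gamma$ of at most $R$ rows and at most $R$ columns. Let $e_0$, $e_1$ and $e_2$ count the nonzero entries of $S$ in $\Sigma$, in $\Gamma\setminus\Sigma$, and elsewhere. The matrix $L$ retains $s-e_0$ generic entries, and all but at most $|\Gamma\cap\Sigma|+e_1$ of its entries in $\Gamma$ equal $0$ or $1$. Hence
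\begin{equation}\label{eq:e01}
s-e_0\le\td(L)\le8Rp^2+e_1.
\end{equation}
Now pick one row and one column of each block of ones, uniformly and independently. The resulting $rp\times rp$ submatrix of $M_\Sigma$ is unit upper triangular and meets $\Sigma$ only above its diagonal. Let $z$ be the number of picked rows and columns among those forming $\Gamma$, plus the number of picked entries counted by $e_2$. In the submatrix, the part of $S$ on or below the diagonal is covered by at most $z$ rows and columns, so it has rank at most $z$. It follows that $R\ge rp-z$ for every choice.

The expectation of $z$ is at most $2R/p+e_2/p^2$, so $e_2\ge p^2(rp-3R)$. Combining this with \eqref{eq:e01} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:d}
If $r\le s\le n^2/(25r)$ and $R\le r^{3/4}s^{1/4}/22$, then $\cLS_n(r,s)\not\subseteq\LS_n(R,s)$. For all $n,s\ge1$ we have $\cLS_n(1,s)\subseteq\LS_n(4\lceil s^{1/4}\rceil,s)$.
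\end{theorem}
\begin{proof}
The first statement follows from Lemma~\ref{lem:same}, since $rp>r^{3/4}s^{1/4}/2\ge11R$.

For the second, assume \eqref{eq:limit} with $L^t=y^t(z^t)^T$. After passing to a subsequence and permuting rows and columns, the entries of $y^t$ and of $z^t$ are nonincreasing in modulus, and each entry of $L^t$ either converges or tends to infinity in modulus. The diverging positions then form a Young diagram $Y\subseteq\Sigma$. Let $X$ equal $\lim L^t$ outside $Y$ and $M$ on $Y$. Then $\|M-X\|_0\le s-|Y|$, and every submatrix of $X$ that avoids $Y$ has rank at most one. With $w=\lceil s^{1/4}\rceil$, it suffices to show that $\Rig(X,4w)\le|Y|$.

We use the linear grouping device from bin packing \cite{FL}. Split the first $\min\{n,w^2\}$ rows into consecutive groups of $w$ rows, the last possibly shorter. Leave the first group unchanged. In each later group, set to zero the columns in which that group meets $Y$, which leaves the group with rank at most one. The row lengths of $Y$ are nonincreasing, so the number of changes is at most the number of cells of $Y$ in the preceding group. These rows now have rank at most $w+(w-1)$, at a cost of at most the number of cells of $Y$ that they contain.

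Since $|Y|\le w^4$, the remaining rows meet $Y$ only in the first $w^2$ columns. Apply the transposed procedure to the submatrix formed by these rows and columns. This gives rank at most $2w-1$, at a cost of at most the number of remaining cells of $Y$. The lower right corner avoids $Y$ and has rank at most one. The total rank is at most $4w-1$.
\end{proof}

\section{Consequences for Robust PCA and matrix completion}\label{sec:div}
Each lower bound in Section~\ref{sec:main} provides one matrix for which a whole range of instances of \eqref{eq:rpca} has no solution.

\begin{proposition}
Let $M\in\cLS_n(r,s)$, $r\le r'\le R$ and $s\le s'<\Rig(M,R)$. Then \eqref{eq:rpca} with parameters $(r',s')$ has no minimizer. Along every minimizing sequence $L^t+S^t$ with $\rank(L^t)\le r'$ and $\|S^t\|_0\le s'$, both $\|L^t\|_F$ and $\|S^t\|_F$ tend to infinity.
\end{proposition}
\begin{proof}
We have $M\in\cLS_n(r',s')\setminus\LS_n(r',s')$, so the infimum is zero and is not attained. If one component were bounded along a subsequence, then both would converge along a further subsequence. The rank and sparsity constraints are each closed, so this would give $M\in\LS_n(r',s')$.
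\end{proof}

For example, take \eqref{eq:example} with $q=100$. For rank one or two, and for every sparsity from $201$ to $9999$, any algorithm that drives the residual to zero has diverging components.

In matrix completion the missing positions are fixed, and only the rank can be increased. The $2\times2$ instance of the resulting jump appears in \cite{Derksen}, and triangular patterns are classical in the study of minimal rank completions \cite{Woerdeman}. Lemma~\ref{lem:limit} shows that they are the worst case up to a constant.

\begin{proposition}
If the infimum in \eqref{eq:mc} is zero, then the observed entries have an exact completion of rank at most $r+2\sqrt{rs}$. For every $r\ge1$, $\ell\ge2$ and $s=r\binom\ell2$, there is an instance with infimum zero whose exact completions all have rank $r\ell>\sqrt{2rs}$.
\end{proposition}
\begin{proof}
Condition \eqref{eq:limit} holds with $\Sigma=\Omega^c$. Complete the submatrix in the last statement of Lemma~\ref{lem:limit} to rank at most $r$, and fill the other missing entries arbitrarily. Each deleted row or column adds at most one to the rank.

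For the second claim, take $m=r$, $p=q=1$ and $U_i=V_i=I_r$ in \eqref{eq:general}, and let the $s$ diverging positions be the missing ones. The matrices $L(\epsilon)$ of Lemma~\ref{lem:general} show that the infimum is zero. Every exact completion is unit upper triangular of size $r\ell$.
\end{proof}

\section{Conclusion}
The ill-posedness of Robust PCA found in \cite{TTV} cannot be removed by overestimating the rank and sparsity by constant factors, unless $\min\{n/r,s/r,n^2/s\}$ is bounded. We have determined the order of the necessary sparsity for all fixed ranks, for all parameters when the rank is unchanged, and at rank $kr$ with $k$ fixed when $K\ge8r$ and $s\ge2r$.

Two questions are not settled here. The first is the order of $\Delta_n(r,s;kr)$ when $k\ge2$, $r$ grows and $K<8r$. In particular, we do not decide whether a matrix that is rigid in Valiant's sense, needing $n^{1+\delta}$ changes to reach rank $\delta n$, can lie in $\cLS_n(o(n),n^{1+o(1)})$. The second is the rank needed at unchanged sparsity when $r\ge2$. For $r\le s\le n^2/(25r)$ it lies between $r^{3/4}s^{1/4}/22$ and $r+2\sqrt{rs}$, by Theorem~\ref{thm:d} and Lemma~\ref{lem:limit}, and we have shown the lower order to be correct only for $r=1$.

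\end{document}
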